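# Plug-and-Play Digital Control of Boost Converters in DC Microgrids: The Role of Sampled Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Krasovskii passivity-based controller of Cucuzzella et al. regulates a boost-based DC microgrid by feeding back the signal $y=\dot I_sV-\dot VI_s$. We ask whether these derivatives are needed once the controller is digital. We use the average model with a zero-order hold, and ZIP loads with positive incremental conductance $g$. If $y$ is sampled exactly and used without delay, an explicit update rule with a local step-size bound locally stabilizes every microgrid under asynchronous clocks, however slow. Conversely, for any fixed sampling period and nonzero operating current $\bar I_s$, we characterize the finite-dimensional, time-invariant $C^1$ controllers of the sampled local states and derivatives that are locally exponentially stable with every network and load. To first order, they feed back nothing but $y$. Finally, if backward differences replace the derivatives, the controller gain $T_c$ needed for all microgrids of order at most $N$ is $\bar I_s^2\ln N/(\pi g)+O(1)$.

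## I. INTRODUCTION

A DC microgrid grows by the addition of sources, storage devices and loads, and the designer of one converter rarely knows what will be connected to it. The voltage controller of a Distributed Generation Unit (DGU) should therefore use local measurements only and remain stable with every network and load. This is the *plug-and-play* property.

For boost converters, Cucuzzella, Lazzari, Kawano, Kosaraju and Scherpen [1] obtained such a controller from a Krasovskii-type storage function. It uses the time derivatives of the inductor current and of the output voltage, which they regard as the price of robustness [1, Remark 2]. In continuous time this price can be avoided (Remark 2 below).

Converters, however, are run by processors that sample their measurements and hold their outputs. We ask whether a *digital* controller has to pay the price. Within the class of Section III it does, unless it gives up linearized feedback altogether. Moreover, the combination of derivatives found in [1] is the only signal it may use.

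### A. Literature Review and Main Contributions

Krasovskii passivity is developed in [2], [3]. Its sampled version is introduced in [4], where the boost microgrid of [1] is replaced by its implicit midpoint discretization. The digital passivity-based controller of [5] is also analyzed on a discretized converter model. We keep the continuous plant and use an explicit update.

The closest converse result is due to Colgate and Schenkel [6]. They characterize passivity of a haptic device with sampled position, and find that it requires physical damping. We borrow their idea of adding one disc of uncertainty for each aliased frequency. The effect of aliasing on the passivity of given converter controllers is studied in [7], and backward differences on a fixed plant in [8]. We know of no earlier result that identifies which feedback signals are compatible with digital plug-and-play operation.

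The contributions are the following.

*1) Sampled passivity:* Under a local step-size bound, the Euler version of the controller of [1] converges locally for all clocks with a positive dwell time. With a state-dependent step and no constant power loads, it converges globally (Theorem 1).

*2) Characterization:* At a nonzero operating current, we give necessary and sufficient conditions for a smooth digital controller to be plug-and-play. They force the linearized feedback to depend on $y$ alone, and they do not involve the sampling period (Theorem 2).

*3) Cost of avoiding derivatives:* In the same class, a controller with nonzero linearized voltage feedback and no derivative samples is destabilized by some network, however heavy its load. For backward differences we find the asymptotic dependence on the network size, with the exact constant (Theorem 3).

### B. Outline

Sections II and III give the model and the problem. Section IV treats the sampled controller, and Section V proves the converse results. Section VI evaluates the bounds for the converter of [1], and Section VII concludes.

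### C. Notation

The Hadamard product is $\circ$, the vector of ones is $\mathbf 1$, and $[x]$ is the diagonal matrix built from $x$. A bar marks a steady-state value and a tilde a deviation from it. We write $j=\sqrt{-1}$ and $\mathbb T$ for the unit circle. A matrix or polynomial is *Schur* if its eigenvalues or roots lie in $|z|<1$. The region $|z|>1$ includes $z=\infty$.

## II. DC MICROGRID MODEL

The microgrid is a connected graph with $n$ DGUs, line set $\mathcal E$ and incidence matrix $D$. Its average model is [1]

$$
\begin{aligned}
L_s\dot I_s&=-(\mathbf 1-u)\circ V+V_s,\\
C\dot V&=(\mathbf 1-u)\circ I_s-G_lV-I_l-[V]^{-1}P_l+DI,\\
L\dot I&=-D^\top V-RI .
\end{aligned}\tag{1}
$$

The state $x=(I_s,V,I)$ collects the inductor currents, node voltages and line currents. Its dimension $2n+|\mathcal E|$ is the *order* of the microgrid. The input $u$ is the duty cycle. The matrices $L_s,C,G_l,L,R$ are diagonal and positive definite, $V_s>0$ and $P_l\ge0$. The constant load currents $I_l$ may have either sign.

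**Assumption 1 (References and loads).** For all $i$, the reference satisfies $V_{di}>V_{si}$, and $g_i:=G_{li}-P_{li}/V_{di}^2>0$.

With $u_{di}=1-V_{si}/V_{di}$, the input $u=u_d$ gives a unique steady state, at which $V=V_d$. Define

$$
S=\tfrac12\big(\dot I_s^\top L_s\dot I_s+\dot V^\top C\dot V+\dot I^\top L\dot I\big),\qquad y=\dot I_s\circ V-\dot V\circ I_s. \tag{2}
$$

Both are functions of $(x,u)$ through (1). While $u$ is constant, differentiation of (1) gives

$$
\dot S=-\dot V^\top\big(G_l-[V]^{-2}[P_l]\big)\dot V-\dot I^\top R\dot I. \tag{3}
$$

The controller of [1], with positive diagonal gains $T_c$ and $K_c$, is

$$
T_c\dot u=-K_c(u-u_d)-y. \tag{4}
$$

Its Lyapunov function is $S_d=S+\frac12(u-u_d)^\top K_c(u-u_d)$.

## III. PROBLEM FORMULATION: DIGITAL PLUG-AND-PLAY REGULATION

Here and in Section V we single out one DGU and drop its index. We fix $L_s,C,V_s,V_d$, a steady-state current $\bar I_s\ne0$ and a sampling period $h>0$. Put

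$$
a=\frac{V_s}{V_d},\qquad \kappa=\frac{V_s}{L_s},\qquad \beta=\frac{V_d^2}{L_s}+\frac{\bar I_s^2}{C},\qquad \omega_r=\frac{a}{\sqrt{L_sC}} .
$$

**Assumption 2 (Digital controller).** The controller reads $m_k=(I_s,V,y)(kh^-)$ and applies $u(t)=u_k$ on $[kh,(k+1)h)$, where

$$
w_{k+1}=\varphi(w_k,m_k),\qquad u_k=\psi(w_k,m_k). \tag{5}
$$

The state $w$ is finite-dimensional. The controller has a given steady state $\bar w$ with input $\bar m=(\bar I_s,V_d,0)$ and output $u_d$, near which $\varphi$ and $\psi$ are $C^1$.

The linearization of (5) has a state matrix $A_c$ and proper real rational transfer functions

$$
\tilde u=F_I(z)\tilde I_s+F_V(z)\tilde V+F_y(z)\,y. \tag{6}
$$

A *host* is a microgrid satisfying Assumption 1 that contains this DGU with steady-state current $\bar I_s$, and whose other DGUs keep $u_i=u_{di}$. The local load is part of the host. For every $g>0$, the isolated DGU with $G_l=g$, $P_l=0$ and $I_l=a\bar I_s-gV_d$ is a host.

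**Objective 1 (Plug-and-play regulation).** The steady state is locally exponentially stable in every host.

Exponential stability holds exactly when the Jacobian of the one-period map is Schur. An eigenvalue in $|z|>1$ implies instability.

**Remark 1 (Other measurements).** At a sampling instant, $L_s\dot I_s=V_s-(1-u_{k-1})V$ and $\dot V=(V\dot I_s-y)/I_s$. Since $u_{k-1}$ can be stored in $w$, Assumption 2 also covers controllers that read $\dot I_s$, $\dot V$ or the output current $(1-u)I_s-C\dot V$ separately.

**Remark 2 (Continuous time).** The signal $y/V^2$ is the derivative of $I_s/V$, as exploited in [2]. Hence the analog law

$$
\dot w=-K_c(u-u_d),\qquad T_cu=w-V_d^2I_s/V
$$

has the same linearization as (4) and uses no derivative. The obstruction found below is therefore caused by sampling.

## IV. THE PROPOSED SOLUTION

We now let every DGU run on its own clock. Choose $u_{di}<u_i^{\max}<1$, let $\operatorname{sat}_i$ be the projection onto $[0,u_i^{\max}]$, and let $\mathcal U$ be the product of these intervals. At each of its update instants, DGU $i$ applies

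$$
u_i^+=\operatorname{sat}_i\Big(u_i-\gamma_i\big(K_{ci}(u_i-u_{di})+y_i\big)\Big). \tag{7}
$$

The right-hand side is evaluated just before the update, and $\gamma_i$ is a positive $C^1$ function of $(I_{si},V_i)$. For $\gamma_i=h/T_{ci}$, this is the saturated forward Euler version of (4).

The passive output is the gradient of $S$ with respect to $u$ [3]. Since $S$ is quadratic in $u$, its jumps can be computed exactly. Put $\beta_i=V_i^2/L_{si}+I_{si}^2/C_i$.

**Lemma 1 (Passivity across updates).** If $u\in\mathcal U$ and any set of DGUs applies (7), with increments $\Delta u_i$, then

$$
\Delta S_d\le-\sum_i\Big(\frac1{\gamma_i}-\frac{K_{ci}+\beta_i}{2}\Big)\Delta u_i^2 . \tag{8}
$$

*Proof.* The state $x$ and the derivative $\dot I$ do not jump. By (1), $\dot I_{si}$ jumps by $V_i\Delta u_i/L_{si}$, and $\dot V_i$ by $-I_{si}\Delta u_i/C_i$. With $e_i=K_{ci}(u_i-u_{di})+y_i$, this gives

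$$
\Delta S_d=\sum_i\Big(e_i\Delta u_i+\tfrac12(K_{ci}+\beta_i)\Delta u_i^2\Big).
$$

Projection onto an interval containing $u_i$ gives $\gamma_ie_i\Delta u_i\le-\Delta u_i^2$. ∎

**Theorem 1 (Stability for arbitrary clocks).** Let Assumption 1 hold. Let each DGU apply (7) at its own infinite sequence of instants, spaced at least $h_0>0$ apart. Suppose that at the steady state

$$
\gamma_i(K_{ci}+\beta_i)<2\quad\text{for all } i. \tag{9}
$$

(a) The steady state is asymptotically stable, and it attracts a neighborhood that does not depend on the clocks.

(b) Let $P_l=0$, so that (1) is defined for all real $V$, and let (9) hold for all $(I_{si},V_i)$. Then every solution with $u(0)\in\mathcal U$ converges to the steady state.

*Proof.* Let $\Omega_\alpha=\{(x,u):u\in\mathcal U,\ S_d\le\alpha\}$. Since $u_i\le u_i^{\max}<1$, equations (1) can be solved in turn for $V$, $I$ and $I_s$ as continuous functions of $(u,\dot x)$. In case (a) this requires $V>0$, which holds when $2\alpha L_{si}<V_{si}^2$ for all $i$. Thus $\Omega_\alpha$ is compact for small $\alpha$, and it shrinks to the steady state as $\alpha\to0$. In case (b) it is compact for every $\alpha$.

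Take $\alpha$ small in case (a) and arbitrary in case (b). By (3) and (8), there is $\delta>0$ such that on $\Omega_\alpha$

$$
\dot S_d\le-\delta\big(|\dot V|^2+|\dot I|^2\big),\qquad \Delta S_d\le-\delta|\Delta u|^2 .
$$

Hence $\Omega_\alpha$ is invariant, which proves stability. Moreover, $\dot V$ and $\dot I$ are square integrable, and the increments $\Delta u$ tend to zero.

The number of updates in $[t,t+1]$ is bounded. The total jumps of $u$ and $\dot x$ in this interval therefore tend to zero as $t\to\infty$. Between updates $\ddot x$ is bounded. If $|\dot V|+|\dot I|\ge\varepsilon$ at arbitrarily late times, this sum would exceed $\varepsilon/2$ on infinitely many disjoint intervals of fixed length, contradicting square integrability. So $\dot V\to0$ and $\dot I\to0$.

Between updates,

$$
L_s\ddot I_s=-(\mathbf 1-u)\circ\dot V,\qquad C\ddot V=(\mathbf 1-u)\circ\dot I_s-\big(G_l-[V]^{-2}[P_l]\big)\dot V+D\dot I .
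$$

By the first equation, the oscillation of $(\mathbf 1-u)\circ\dot I_s$ on $[t,t+1]$ tends to zero. Integrating the second shows that its mean tends to zero. Therefore $\dot I_s\to0$ and $y\to0$.

Finally, since $u_{di}\in[0,u_i^{\max}]$, the updates of DGU $i$ satisfy

$$
|\Delta u_i|\ge\min\{1,\gamma_iK_{ci}\}\,|u_i-u_{di}|-\gamma_i|y_i| .
$$

Hence $u\to u_d$ and $S_d\to0$. ∎

**Remark 3 (Tuning).** Given lower bounds $\underline L_i\le L_{si}$ and $\underline C_i\le C_i$, the choice $\gamma_i=1/(K_{ci}+V_i^2/\underline L_i+I_{si}^2/\underline C_i)$ satisfies (9) everywhere. It uses no information on loads, lines or clocks.

**Remark 4 (Damping).** The constant input $u_d$ also achieves Objective 1, but at $g=0$ it leaves an isolated DGU undamped. Under (9), rule (7) is exponentially stabilizing there whenever $\sin(h\omega_r)\ne0$. Indeed, along a linearized solution with constant $S_d$, the input is constant and $y(kh^-)=-K_c\tilde u$. Since $y$ is a sinusoid of frequency $\omega_r$, the solution must be zero.

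## V. NECESSITY OF THE SAMPLED DERIVATIVES

We return to the single DGU of Section III.

### A. Frequency Response and Destabilizing Networks

After linearization, every other DGU is a parallel RLC circuit with positive elements. The rest of the host therefore has an admittance $Y(s)$ with $\operatorname{Re}Y(j\omega)\ge0$. The linearized host with $\tilde u=0$ is exponentially stable: its energy decreases unless $\tilde V\equiv0$ and $\tilde I\equiv0$, and these force $\tilde I_s\equiv0$.

From (1), $L_ss\tilde I_s=V_d\tilde u-a\tilde V$ and $\tilde V=Z(s)b(s)\tilde u$, where

$$
b(s)=\frac\kappa s-\bar I_s,\qquad Z(s)=\Big(Cs+g+\frac{a^2}{L_ss}+Y(s)\Big)^{-1}. \tag{10}
$$

For $s=j\omega\ne0$ we have $\operatorname{Re}(1/Z)\ge g$, so

$$
\operatorname{Re}Z\ge g|Z|^2>0,\qquad \Big|Z-\frac1{2g}\Big|\le\frac1{2g}. \tag{11}
$$

The sampled host has state $(\tilde x(kh),\tilde u_{k-1})$ and a Schur state matrix $A_p$. Let $\hat I,\hat V,\hat y$ be its transfer functions from $\tilde u_k$ to the three measurements. They are strictly proper. Also $\hat y(1)=0$, since derivatives vanish at a steady state.

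For $z=e^{j\vartheta}$ with $0<\vartheta<2\pi$, and $\ell\in\mathbb Z$, put

$$
\omega_\ell=\frac{\vartheta+2\pi\ell}{h},\quad s_\ell=j\omega_\ell,\quad b_\ell=b(s_\ell),\quad Z_\ell=Z(s_\ell),\quad \sigma=\frac{1-z^{-1}}h .
$$

The next lemma is the classical aliasing formula (see [9]), with the direct term of $y$ separated.

**Lemma 2 (Sampled responses).** The following series converge absolutely:

$$
\begin{gathered}
\hat V=\sigma\sum_\ell\frac{b_\ell Z_\ell}{s_\ell},\qquad
\hat I=\sigma\sum_\ell\frac{V_d-ab_\ell Z_\ell}{L_ss_\ell^2},\\
\hat y=\frac\beta z+\sigma\sum_\ell\Big(|b_\ell|^2Z_\ell-\frac{\bar I_s^2}{Cs_\ell}\Big).
\end{gathered}\tag{12}
$$

*Proof.* The held input $\tilde u_k=z^k$ has the Fourier expansion $\sum_\ell(\sigma/s_\ell)e^{s_\ell t}$. The forced response of the state has coefficients $O(\ell^{-2})$, so its series can be evaluated at $t=0$. This gives $\hat V$ and $\hat I$.

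The signal $y-\beta\tilde u$ is a linear function of the state, with transfer function $s\,b(s)b(-s)Z(s)-\bar I_s^2/C$. Since $b(-s_\ell)$ is the complex conjugate of $b_\ell$, and $\tilde u(0^-)=z^{-1}$, the formula for $\hat y$ follows. ∎

The closed-loop characteristic polynomial is

$$
\det(z-A_p)\det(z-A_c)\,\rho(z),\qquad \rho=1-F_I\hat I-F_V\hat V-F_y\hat y . \tag{13}
$$

Put $\chi=-\rho/\sigma$. A superscript $0$ refers to the isolated host with the same $g$. By Lemma 2,

$$
\chi=\chi^0+\sum_\ell c_\ell\,(Z_\ell-Z_\ell^0),\qquad c_\ell=F_y|b_\ell|^2+\frac{b_\ell}{s_\ell}\Big(F_V-\frac{aF_I}{L_ss_\ell}\Big). \tag{14}
$$

The coefficients $c_\ell$ are bounded and do not depend on the host. They are the values at $\nu=1/\omega_\ell$ of the polynomial

$$
c(\nu)=(\bar I_s+j\kappa\nu)\Big[F_y(\bar I_s-j\kappa\nu)+j\nu\Big(F_V+\frac{j\kappa\nu F_I}{V_d}\Big)\Big]. \tag{15}
$$

**Lemma 3 (Destabilizing star).** Let $g>0$ and $0<\vartheta<\pi$, where $z=e^{j\vartheta}$ is not an eigenvalue of $A_c$. Suppose that a finite set $\mathcal A\subset\mathbb Z$ satisfies

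$$
\Big|2g\chi^0+\sum_{\ell\in\mathcal A}c_\ell(1-2gZ_\ell^0)\Big|<\sum_{\ell\in\mathcal A}|c_\ell| . \tag{16}
$$

Then the closed loop is unstable in a host with this $g$, obtained by attaching $|\mathcal A|$ resistively loaded DGUs to the given one.

*Proof.* The set $\mathcal D=\{\zeta:\operatorname{Re}(1/\zeta)>g\}$ is the open disc with center and radius $1/(2g)$. Hence (16) says that there are $\zeta_\ell\in\mathcal D$ with

$$
\chi^0+\sum_{\ell\in\mathcal A}c_\ell(\zeta_\ell-Z_\ell^0)=0 .
$$

Since $\operatorname{Re}(1/Z^0_\ell)=g$, we can write $(1/\zeta_\ell-1/Z^0_\ell)^{-1}=R_\ell+jX_\ell$ with $R_\ell>0$.

For small $\varepsilon>0$ and each $\ell\in\mathcal A$, attach a line with resistance $R_\ell$ and inductance $\varepsilon^{-1}+X_\ell/\omega_\ell$. At its far end place a DGU with the same $V_s$ and $V_d$, capacitance $\varepsilon/\omega_\ell^2$, inductance $\varepsilon^{-3}$ and load conductance $\varepsilon^3$. The lines carry no steady-state current, so this is a host.

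The impedance of branch $\ell$ at $s_{\ell'}$ is

$$
R_\ell+jX_\ell\frac{\omega_{\ell'}}{\omega_\ell}+j\,\frac{\omega_{\ell'}^2-\omega_\ell^2}{\varepsilon\,\omega_{\ell'}}+O(\varepsilon),
$$

uniformly in $\ell'\in\mathbb Z$. Because $0<\vartheta<\pi$, the numbers $|\omega_{\ell'}|$ are separated from each other and from zero. For $\ell'\ne\ell$, the branch admittance is therefore $O(\varepsilon/|\omega_{\ell'}|)$. It follows that $Z_\ell\to\zeta_\ell$ for $\ell\in\mathcal A$. For $\ell'\notin\mathcal A$, the bound $|Z|\le1/g$ gives

$$
|Z_{\ell'}-Z^0_{\ell'}|=|Y(s_{\ell'})|\,|Z_{\ell'}|\,|Z^0_{\ell'}|=O(\varepsilon/\omega_{\ell'}^2).
$$

By (14), $\chi\to\chi^0+\sum_{\mathcal A}c_\ell(\zeta_\ell-Z^0_\ell)$ as $\varepsilon\to0$. The convergence is uniform when the $\zeta_\ell$ range over compact subsets of $\mathcal D$.

Now choose $\ell\in\mathcal A$ with $c_\ell\ne0$, and let $\zeta_\ell$ vary in a small closed disc about its chosen value. The limit of $\chi$ winds once around zero along the boundary of this disc. So does $\chi(z)$ for a small fixed $\varepsilon$, and by continuity so does $\chi(rz)$ for some $r>1$. Hence $\chi(rz)=0$ for some $\zeta_\ell$ in the disc. By (13), $rz$ is a closed-loop eigenvalue. ∎

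### B. All Plug-and-Play Controllers

**Theorem 2 (Characterization).** Let Assumption 2 hold, with $\bar I_s\ne0$ and any fixed $h>0$. Objective 1 is achieved if and only if

(i) $A_c$ is Schur;

(ii) $F_I\equiv0$ and $F_V\equiv0$;

(iii) $|1+\beta(1-z^{-1})F_y(z)|\le1$ for all $z\in\mathbb T$.

Otherwise, exponential stability already fails in a host with at most three DGUs.

*Proof.* Put $\Theta=-(1-z^{-1})F_y$. Where $\Theta\ne0$, condition (iii) reads $\operatorname{Re}(1/\Theta)\ge\beta/2$.

In Steps 1–3, assume exponential stability in all hosts with at most three DGUs. We discard finitely many $\vartheta\in(0,\pi)$, so that $z$ is not an eigenvalue of $A_c$, no $|\omega_\ell|$ equals $\omega_r$, and $F_y(z)\ne0$ unless $F_y\equiv0$. As $g\to0$, each $Z^0_\ell$ then has an imaginary limit. The terms of (12) for the isolated host are $O(\ell^{-2})$ uniformly in $g\le1$, so $\chi^0$ converges term by term to a finite limit.

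*Step 1: the coefficients lie on one ray.* If $|c_\ell+c_{\ell'}|<|c_\ell|+|c_{\ell'}|$, then (16) holds for $\mathcal A=\{\ell,\ell'\}$ and small $g$. By Lemma 3, all $c_\ell$ must therefore lie on one closed ray from the origin.

Suppose $F_y\equiv0$. Then $|\omega_\ell|c_\ell\to\pm j\bar I_sF_V$ as $\ell\to\pm\infty$, which forces $F_V=0$. The remaining polynomial $-\kappa\nu^2(\bar I_s+j\kappa\nu)F_I/V_d$ has different arguments at different nonzero $\nu$, unless $F_I=0$. So (ii) and (iii) hold, and we may pass to Step 4.

Suppose $F_y\not\equiv0$. Since $c_\ell\to F_y\bar I_s^2$, we have $c_\ell/F_y\ge0$ for all $\ell$. The polynomial $c(\nu)/F_y$ is real at infinitely many real points, so it has real coefficients. It has degree at most three, the nonreal root $j\bar I_s/\kappa$, and the value $\bar I_s^2$ at zero. Hence

$$
c(\nu)/F_y=(\bar I_s^2+\kappa^2\nu^2)(1+q\nu),\qquad q\in\mathbb R .
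$$

Nonnegativity at $\ell=0$ and $\ell=-1$ gives $|q|\le2\pi/h$. Comparison with (15) gives

$$
F_I=jqV_dF_y,\qquad F_V=-jq\bar I_sF_y .
$$

By continuity and conjugate symmetry, the real rational function $\Lambda=F_I/(V_dF_y)$ is finite and imaginary on all of $\mathbb T$. Moreover, $F_V\equiv-\bar I_s\Lambda F_y$.

*Step 2: condition (iii).* We have $\rho/\Theta=\chi/(hF_y)$, and Lemma 2 gives

$$
\frac\rho\Theta=\frac1\Theta+\frac\beta{z-1}+\frac1h\sum_\ell\Big(\frac{c_\ell}{F_y}Z_\ell-\frac{\bar I_s^2}{Cs_\ell}+\frac{\Lambda V_d^2}{L_ss_\ell^2}\Big).
$$

The last two terms in the sum are imaginary, and $\operatorname{Re}\,(z-1)^{-1}=-\frac12$. Thus

$$
\operatorname{Re}\frac\rho\Theta=\operatorname{Re}\frac1\Theta-\frac\beta2+\frac1h\sum_\ell\frac{c_\ell}{F_y}\operatorname{Re}Z_\ell . \tag{17}
$$

Suppose $\operatorname{Re}(1/\Theta)<\beta/2$, and choose $\ell$ with $c_\ell\ne0$. By (17) for the isolated host, $\zeta=Z_\ell^0-\chi^0/c_\ell$ tends to a point with positive real part as $g\to0$. For small $g$ we get $|1-2g\zeta|<1$, which is (16) with $\mathcal A=\{\ell\}$. This contradicts stability. By continuity and symmetry, (iii) holds on all of $\mathbb T$.

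*Step 3: condition (ii).* Fix an isolated host. The functions $F_y/\rho$ and $F_I/\rho$ are closed-loop transfer functions from measurement errors to $\tilde u$. They therefore have no pole in $|z|\ge1$, and neither does $\Theta/\rho$.

By (11), (17) and (iii), $\operatorname{Re}(\Theta/\rho)$ is nonnegative on $\mathbb T$ and not identically zero there. By the minimum principle it is positive in $|z|>1$. So $F_y/\rho$ has no zero in $|z|>1$, and

$$
\Lambda=\frac{F_I/\rho}{V_dF_y/\rho}
$$

has no pole there. Since $\operatorname{Re}\Lambda=0$ on $\mathbb T$, the function $\Lambda$ is an imaginary constant. It has real coefficients, so it is zero. This proves (ii).

*Step 4: condition (i) and sufficiency.* Assume (ii) and (iii), and take any host. Then $\rho=1+\Theta H$, where $H=\hat y/(1-z^{-1})$. Neither $\Theta$ nor $H$ has a pole on $\mathbb T$. By (11) and (12),

$$
\operatorname{Re}H=-\frac\beta2+\frac1h\sum_\ell|b_\ell|^2\operatorname{Re}Z_\ell>-\frac\beta2\qquad\text{on }\mathbb T\setminus\{1\}.
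$$

With (iii), this shows that $1+\tau\Theta H\ne0$ for $z\in\mathbb T$ and $\tau\in[0,1]$, except possibly when $z=\tau=1$. Consider

$$
d_\tau(z)=\det(z-A_p)\det(z-A_c)\,(1+\tau\Theta H).
$$

These are monic polynomials of a fixed degree, since $d_\tau=(1-\tau)d_0+\tau d_1$.

If the closed loop is exponentially stable, then $d_1$ has no root on $\mathbb T$, so $A_c$ has no eigenvalue there. No $d_\tau$ then vanishes on $\mathbb T$. Hence $d_0$ is Schur, which gives (i).

Conversely, if (i) holds, then $d_0$ is Schur and $\Theta(1)=0$. Again no $d_\tau$ vanishes on $\mathbb T$, so $d_1$ is Schur. ∎

**Remark 5 (Consequences).** Conditions (i)–(iii) do not contain $h$. A recursion that is plug-and-play at one sampling period is therefore plug-and-play at every period.

For (7), $A_c=1-\gamma K_c$ and $1/\Theta=1/\gamma+K_c/(z-1)$. The conditions reduce to $\gamma(K_c+\beta)\le2$, so the constant in (9) is optimal.

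Step 3 also shows that $F_y(\infty)\ne0$ unless $F_y\equiv0$. No nonzero linearized feedback with a computational delay of one sample is plug-and-play.

**Remark 6 (Controlled neighbors).** The instability of Lemma 3 persists if the other DGUs apply (7), on the same clock, with small $\gamma_i>0$. Indeed, at $\gamma_i=0$ the Jacobian is block triangular and contains the unstable eigenvalue.

**Remark 7 (Analog filters).** Let $\bar I_s>0$. Suppose that the controller samples only the outputs of stable proper rational filters driven by $I_s$ and $V$, such as anti-aliasing filters or filtered derivatives. The proofs of Lemmas 2 and 3 carry over with $c_\ell=b_\ell W(s_\ell)/s_\ell$, where $W(s)=F_V-aF_I/(L_ss)$ now includes the filters. For fixed $z$, the function $W$ is proper, and its poles lie in $\operatorname{Re}s<0$, apart from at most a simple pole at zero.

The ray condition of Step 1 makes $b(s)W(s)/s$ a constant multiple of a function that is real on the imaginary axis. Its poles are then symmetric about that axis. The zero of $b$ is positive, so it cancels no pole of $W$. Hence $W=W_0+W_1/s$, and Step 1 gives $W\equiv0$. For a plug-and-play controller of this kind, $\rho$ is thus the same in all hosts: the controller does not react to the network.

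### C. The Cost of Finite Differences

The necessity proof of Theorem 2 uses light loads. We now fix $g$. The mechanism of the next result is related to the unboundedness of the ideal sampler on $L^2$ [10].

The *backward-difference law* is (7) with $\gamma=h/T_c$ and with $y$ replaced by $(V_{k-1}I_{s,k}-I_{s,k-1}V_k)/h$. This is the result of replacing both derivatives in (2) by backward differences.

**Theorem 3 (Fixed load).** Fix $\bar I_s\ne0$, $h>0$ and $g>0$, and consider the hosts with this $g$.

(a) A controller satisfying Assumption 2 with $F_y\equiv0$ and $F_V\not\equiv0$ is unstable in some host.

(b) Fix $K_c>0$ and put $\lambda=\bar I_s^2/(\pi g)$. There is a constant $M$, independent of $N\ge2$ and $T_c>0$, such that the backward-difference law is

- locally exponentially stable in all hosts of order at most $N$, if $T_c>\lambda\ln N+M$;
- unstable in some host of order at most $N$, if $T_c<\lambda\ln N-M$.

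*Proof.* For $\vartheta$ in a compact subset of $(0,\pi]$ and $p\ge1$, we have, uniformly,

$$
\sum_{|\ell|\le p}\frac1{\omega_\ell}=O(1),\qquad \sum_{|\ell|\le p}\frac1{|\omega_\ell|}=\frac h\pi\ln p+O(1). \tag{18}
$$

(a) Fix $\vartheta$ as in Lemma 3 with $F_V(z)\ne0$. Then $c_\ell=j\bar I_sF_V/\omega_\ell+O(\ell^{-2})$ and $c_\ell Z_\ell^0=O(\ell^{-2})$. Take $\mathcal A=\{-p,\dots,p\}$. By (18), the left side of (16) stays bounded as $p\to\infty$, while the right side diverges.

(b) The linearized law is

$$
\tilde u=-\frac{V_d\tilde I_s-\bar I_s\tilde V}{Q},\qquad Q=T_c+\frac{hK_c}{z-1}.
$$

The eigenvalues of $A_c$ are $0$ and $1-hK_c/T_c$. Lemma 2 and (14) give

$$
\rho=1+\frac{\hat\eta}{Q},\qquad
\hat\eta=\sigma\sum_\ell\frac1{s_\ell}\Big(\frac{V_d^2}{L_ss_\ell}+|b_\ell|^2Z_\ell\Big),\qquad c_\ell=-\frac{|b_\ell|^2}{Qs_\ell}, \tag{19}
$$

where $|b_\ell|^2=\bar I_s^2+\kappa^2/\omega_\ell^2$. Below, $O(1)$ terms are independent of $N$, $p$, $T_c$, $\vartheta$ and the host.

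*Instability.* Take $\pi/2\le\vartheta<\pi$ and $\mathcal A=\{-p,\dots,p\}$, and multiply (16) by $|Q|$. By (18), the left side is at most $2gT_c/|\sigma|+O(1)$. The right side is $(h\bar I_s^2/\pi)\ln p+O(1)$. Since $|\sigma|\to2/h$ as $\vartheta\to\pi$, condition (16) holds for some $\vartheta$ whenever $T_c<\lambda\ln p-O(1)$.

The resulting star has order $6p+5$, so we take $p=\lfloor(N-5)/6\rfloor$. For $N<11$ the claim is empty once $M$ is large.

*Stability.* We first bound the tail of the series. Let $f(\omega)=|Z(j\omega)|^2\le g^{-2}$. The function $Z$ is stable, and its impulse response starts at $1/C$. Hence $\int_{\mathbb R}\operatorname{Re}Z(j\omega)\,d\omega=\pi/C$, and (11) gives $\int f\le\pi/(gC)$.

Since $Z$ has degree at most $N$, the function $f$ takes each value at most $2N$ times. Its total variation is therefore at most $2N/g^2$. Comparing each $f(\omega_\ell)$ with the mean of $f$ on $[\omega_\ell,\omega_{\ell+1}]$, we obtain

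$$
\sum_\ell|Z_\ell|^2\le\frac{h}{2gC}+\frac{2N}{g^2}.
$$

The Cauchy–Schwarz inequality now gives, for $0<\vartheta\le\pi$,

$$
\sum_{|\ell|>N}\frac{|Z_\ell|}{|\omega_\ell|}=O(1). \tag{20}
$$

Let $\tau\in[0,1]$ and $T_c>\lambda\ln N+M$. We show that $Q+\tau\hat\eta\ne0$ if $M$ is large.

For $\pi/2\le\vartheta\le\pi$, split each $Z_\ell$ with $|\ell|\le N$ into $1/(2g)$ and a remainder. By (11), the remainder has modulus at most $1/(2g)$. Then (18)–(20) and $|\sigma|\le2/h$ give $|\hat\eta|\le\lambda\ln N+O(1)$. On the other hand, $|Q|\ge\operatorname{Re}Q=T_c-hK_c/2$.

For $0<\vartheta\le\pi/2$, formula (19) gives

$$
\operatorname{Re}\big[e^{j\vartheta/2}(Q+\tau\hat\eta)\big]=T_c\cos\frac\vartheta2+\frac{2\tau}h\sin\frac\vartheta2\,\sum_\ell\frac{|b_\ell|^2\operatorname{Re}Z_\ell}{\omega_\ell}.
$$

The terms with $\ell\ge0$ are positive. By $\operatorname{Re}Z_\ell\le1/g$ and (20), those with $\ell<0$ sum to at least $-\frac h2\lambda\ln N-O(1)$. Since $\sin(\vartheta/2)\le\cos(\vartheta/2)$, the whole expression is positive.

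The lower half of $\mathbb T$ follows by symmetry, and $1/Q=0$ at $z=1$. So $1+\tau\hat\eta/Q$ never vanishes on $\mathbb T$. For $M\ge hK_c/2$ the matrix $A_c$ is Schur, and the homotopy in Step 4 of Theorem 2 proves stability. ∎

## VI. NUMERICAL ILLUSTRATION

We evaluate the formulas for the converter of [1]; no new experiment or simulation is reported. Its data are $V_s=278$ V, $V_d=380$ V, $L_s=1.12$ mH, $C=6.8$ mF, $T_c=10^7$ and $K_c=10^9$. At 30 kW, $\bar I_s\approx108$ A and $\beta\approx1.31\times10^8$.

With exact derivative samples and $\gamma=h/T_c$, these gains are plug-and-play for $h$ up to about 17.7 ms. This is roughly 70 switching periods at 4 kHz. With a fixed step $\gamma\le1.76\times10^{-9}$, every sampling period is admissible.

With backward differences, no value of $T_c$ is plug-and-play. For a resistive 30 kW load, however, $\lambda\approx1.8\times10^4$, so the growth with network size is slight compared with the $T_c$ in use. The coefficient $\lambda$ diverges as $g\to0$, that is, at the boundary of the load condition of [1].

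The networks that defeat derivative-free control have sharp resonances above the Nyquist frequency of the controller. The average model describes them physically only if the converters switch faster than these resonances.

## VII. CONCLUSIONS

In the average model with a zero-order hold, the Krasovskii storage function of [1] remains a Lyapunov function under asynchronous updates, provided that the derivative samples are exact and a local step-size bound holds. At a nonzero operating current, its passive output is the only signal that a smooth, time-invariant digital controller of the class (5) can feed back, to first order, while remaining plug-and-play. Backward differences require a gain $T_c$ that grows logarithmically with the order of the microgrid.

The converse results do not cover nonsmooth controllers, or adaptive controllers whose steady state depends on the network.
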